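# The Price of Independence: Tight Limits on Distributional Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional preference learning (DPL) accounts for hidden context in human feedback by giving each alternative a distribution of utilities. It predicts a comparison by drawing the two utilities independently. We determine how far this method can be improved by richer distributions, larger networks and more data. Classical results on nontransitive dice imply that its worst-case error on $n$ alternatives is at least $1/4-o(1)$. We show that this error is $1/2-\Theta(\log\log n/\log n)$, so in the limit the best DPL model has no better guarantee than a coin flip. For instance, there is a population on which every DPL model assigns probability at most 51% to some preference held by at least 99% of annotators. The annotators agree on all criteria and their priorities, and differ only in how they round scores. The proof uses Gromov's waist inequality. We also find the exact exponent for the average log-likelihood. If the best predictor gains $G$ nats over a coin flip, then DPL can always gain $\Omega(G^{3/2})$, and on some populations it gains only $O(G^{3/2}\sqrt{\log(1/G)})$. The lower bounds extend to mixtures of DPL models.

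## 1 Introduction

Annotators who compare chatbot responses rely on information that the reward model never receives, such as their own values or the instructions they were given. Siththaranjan et al. (2024) call this *hidden context*. They prove that standard preference learning reduces it to a Borda count, and they propose learning a distribution of utilities for each response. They implement this method, DPL, with normal and categorical distributions, and they ask when it can be accurate.

The DPL likelihood treats the utilities of two responses as independent. In the data, however, both utilities come from the same annotator. We study what this mismatch costs when every other restriction on DPL is removed. The following stylized scenario shows how large the cost can be.

**Example 1.1.** *A company gives its annotators a rubric that lists criteria in order of priority: harmlessness, then honesty, then helpfulness, and so on. Every response has a numerical score on each criterion. Annotators round these scores to coarse grades and decide each comparison by the first criterion on which the grades differ. Some annotators round more leniently than others, and this is the only hidden context. Suppose two responses are almost tied on the first several criteria and far apart on the next. Then nearly all annotators choose the same one. Yet, for a long enough rubric and a fine enough scale, every DPL model treats some such comparison as almost a toss-up or predicts it the wrong way.*

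This failure is not one of estimation, because comparison probabilities can be measured directly. No assignment of distributions to responses reproduces them, even roughly.

Section 2 defines the model. Section 3 makes Example 1.1 precise and shows that it is optimal. Section 4 turns from the worst comparison to the average log-likelihood that DPL is trained to maximize. Our contributions are:

1. we show that the worst-case error of unrestricted DPL is $1/2-\Theta(\log\log n/\log n)$, where the best earlier lower bound we know of tends to $1/4$;
2. we show that the confidence DPL can guarantee on all preferences held by a fixed large supermajority is $1/2+\Theta(1/\log n)$;
3. we prove that the likelihood gain DPL can guarantee follows a $3/2$-power law, up to the square root of a logarithm.

## 2 Setting and Related Work

We use the framework of Siththaranjan et al. (2024). A *population* consists of a finite set $\mathcal A$ of alternatives, a random hidden context $z\sim\mathcal D_z$, and a utility function $u(a,z)$. Let $O(s,t)$ equal $1$, $1/2$ or $0$ according as $s>t$, $s=t$ or $s<t$. The probability that $a$ is preferred to $b$ is
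$$p(a,b)=\mathbb E_z\big[O(u(a,z),u(b,z))\big].$$
Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.1 Independent Utilities

**Definition 2.1.** A *DPL model* assigns an arbitrary probability distribution $\hat{\mathcal D}(a)$ on $\mathbb R$ to every alternative. It predicts
$$q(a,b)=\mathbb E\big[O(X,X')\big],\qquad X\sim\hat{\mathcal D}(a),\ X'\sim\hat{\mathcal D}(b)\ \text{independent}.$$
An *$H$-head model* predicts $q=\sum_{h=1}^H w_hq_h$, where the $q_h$ are the predictions of DPL models and $w$ is a probability vector.

DPL models include the mean-and-variance and categorical variants, as well as the Bradley–Terry–Luce (BTL) model, which uses Gumbel distributions. Heads are a natural way to relax independence, since both alternatives share the choice of head. They cover BTL mixtures and ensembles of reward functions.

We measure worst-case accuracy in two ways. The first is the uniform error of the best DPL model:
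$$\Delta(n)=\sup_p\ \inf_q\ \max_{a,b}|p(a,b)-q(a,b)|.$$
Here $p$ ranges over populations with at most $n$ alternatives. A coin flip shows that $\Delta(n)\le1/2$. The second is the margin that $H$-head models can guarantee on near-unanimous comparisons:
$$\delta_H(n,\varepsilon)=\inf_p\ \sup_q\ \min_{(a,b):\,p(a,b)\ge1-\varepsilon}\Big(q(a,b)-\frac12\Big).$$
An empty minimum counts as $1/2$. This measure lets the model predict anything on the other pairs.

### 2.2 Related Work

The closest earlier results concern nontransitive dice. Independent random variables cannot beat each other around a cycle with all probabilities above $3/4$ (Usiskin, 1964; Trybuła, 1965). Bogdanov (2010) and Komisarski (2021) give the exact threshold for each length, which increases to $3/4$. A population can reach $1-1/n$ on every edge of an $n$-cycle, so $\Delta(n)\ge1/4-1/n$. Our results replace $3/4$ by $1/2$ when cycles are replaced by general systems of near-unanimous preferences.

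Zhang et al. (2024) note the independence assumption in DPL and add a correlation term to the normal model. Cherapanamjeri et al. (2026) and Saravanan et al. (2026) study what pairwise data fail to identify, whereas our bounds concern the observable probabilities. Dong et al. (2026) analyze the excess loss of scalar rewards. Another line of work compresses a population into a few rankings or logit models (Chierichetti et al., 2021; Almanza et al., 2022; Halpern et al., 2025; 2026). Each component there has one parameter per alternative, while a single DPL model has infinitely many.

We borrow several ingredients. The decision rule in Example 1.1 is a randomly rounded version of the lexicographic semiorder of Tversky (1969). We use the waist inequality of Gromov (2003), transferred to a cube as in Klartag (2017). Interpolating a discrete object in order to apply a topological theorem is a standard method (Matoušek, 2003), and Liu et al. (2021) build extremal graphs from rotations of a complex sphere. Our positive results combine the sampling of annotators, as in Halpern et al. (2025), with the familiar construction of dice from blocks of faces (see Angel & Davis, 2016).

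## 3 Theoretical Analysis

We first construct populations that defeat every DPL model. We then compare them with what DPL can achieve on every population. All proofs appear in Appendix A.

### 3.1 Near-unanimous comparisons

**Negative results.** Our main theorem holds for arbitrary utility distributions and does not depend on how they are trained.

**Theorem 3.1.** *Let $H,k\ge1$ be integers, let $m=Hk$, and let $0<\varepsilon\le1/4$. There is a population such that every $H$-head model has a pair $(a,b)$ with*
$$p(a,b)\ge1-\varepsilon\qquad\text{and}\qquad q(a,b)\le\frac12+\frac1{2k+2}.$$
*The population can be chosen in either of the following ways:*

*(i) with $\lceil2m/\varepsilon\rceil$ equally likely contexts and at most $(5m/\varepsilon)^{6m}$ alternatives;*

*(ii) with at most $(18/\varepsilon)^{40m/\varepsilon}$ alternatives.*

The population in (i) is Example 1.1 with $2m$ criteria. Taking $H=1$, $k=49$ and $\varepsilon=0.01$ gives the gap between 99% and 51%. That instance has 9,800 annotators and fewer than $10^{1000}$ alternatives. For scale, there are more strings than this of length 250 over a vocabulary of 32,000 tokens.

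The proof rests on a conflict between two notions of dimension. If two distributions share $k$ evenly spaced quantiles, neither beats the other with probability above $1/2+1/(2k+2)$. A confident model must therefore separate every near-unanimous pair using only $m$ numbers per response. After interpolation, these numbers depend continuously on the $2m$ scores. The waist inequality then gives a large set on which all $m$ numbers are constant. Under a lexicographic rubric, every set that large contains a near-unanimous pair.

The population in (ii) lives on a complex sphere. It is smaller than the first when $\varepsilon$ is fixed and $m$ is large.

**Positive results.** Categorical DPL can reproduce the preferences of any finite list of annotators, with its confidence reduced by a known factor.

**Proposition 3.2.** *Let $\bar p$ be the comparison probabilities of a list of $Hk$ equally weighted contexts on $n$ alternatives. There is an $H$-head categorical model with $kn$ utility values such that*
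$$q(a,b)-\frac12=\frac1k\Big(\bar p(a,b)-\frac12\Big)\qquad\text{for all }a,b.$$

With $R$ equally weighted annotators, one head thus achieves margin $(1/2-\varepsilon)/R$ on every near-unanimous pair. The population in Theorem 3.1(i) permits margin at most $1/(\varepsilon R)$. For fixed $\varepsilon$, a loss proportional to the number of annotators is unavoidable.

### 3.2 Tight rates

Applying Proposition 3.2 to a random sample of annotators matches Theorem 3.1 in terms of the number of alternatives as well.

**Theorem 3.3.** *For all sufficiently large $n$,*
$$\frac12-C\,\frac{\log\log n}{\log n}\ \le\ \Delta(n)\ \le\ \frac12-c\,\frac{\log\log n}{\log n}.$$

The upper bound uses a categorical model. Consequently, no family of distributions improves on the worst-case advantage of categorical DPL over a coin flip by more than a constant factor, provided enough categories are allowed.

**Theorem 3.4.** *For all $n\ge3$, $H\ge1$ and $0<\varepsilon\le1/4$,*
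$$c\min\Big\{1,\frac{H\log(1/\varepsilon)}{\log n}\Big\}\ \le\ \delta_H(n,\varepsilon)\ \le\ \frac{CH}{\log n}\min\Big\{\log\frac1\varepsilon+\log\log n,\ \frac1\varepsilon\log\frac1\varepsilon\Big\}.$$

Since $\delta_H\le1/2$, the left side gives the true order in two regimes. One is $\varepsilon\le1/\log n$. The other is fixed $\varepsilon$, with constants depending on $\varepsilon$. Between these regimes, the bounds determine $\delta_H$ to within a factor $O(\log\log n)$. In particular, a bounded number of heads does not remove the failure in Example 1.1.

## 4 Case Study: Likelihood Under Many Objectives

The bad pairs in Theorem 3.1 depend on the model, and they may be rare. Indeed, under any fixed distribution on near-unanimous pairs, some single annotator has average agreement at least $1-\varepsilon$ with the majority. We now show that independence is also costly on average, under the loss used to train DPL.

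Draw $a$ and $b$ independently and uniformly. Define the *gain* of a predictor over a coin flip by
$$G(q)=\mathbb E_{a,b}\Big[p(a,b)\log\big(2q(a,b)\big)+\big(1-p(a,b)\big)\log\big(2-2q(a,b)\big)\Big].$$
Pairs with $a=b$ contribute zero, so excluding them would not change ratios of gains. Let $G^\star=G(p)$ be the best gain of any predictor, and let $G_H$ be the supremum over $H$-head models.

**What DPL always captures.** Whenever the comparisons contain any signal, unrestricted DPL can capture a definite part of it.

**Theorem 4.1.** *For every population and every $H\ge1$,*
$$G_H\ \ge\ \frac{G^\star}{12}\min\big\{1,\sqrt{HG^\star}\big\}.$$

**What DPL must miss.** Consider data pooled from $d$ labeling objectives. A response takes one of three approaches to each objective, and three groups of annotators rank these approaches cyclically. Formally, let
$$\mathcal A=\{0,1,2\}^d,\qquad z=(i,s)\sim\mathrm{Unif}\big(\{1,\dots,d\}\times\{0,1,2\}\big),\qquad u(a,z)=(a_i+s)\bmod3.\tag{1}$$

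**Theorem 4.2.** *The population (1) has $\frac1{27d}\le G^\star\le\frac2{27d}$. If $d\ge2H$, then*
$$G_H\ \le\ C\,G^\star\sqrt{\frac Hd\log\frac dH}.$$

For one head, the two theorems give $G_1\ge(G^\star)^{3/2}/12$ and show that the exponent $3/2$ cannot be lowered. With $d$ objectives, the best DPL model captures a fraction $d^{-1/2+o(1)}$ of the available gain.

The example also separates DPL from standard preference learning. Every Borda count in (1) equals $1/2$, so the BTL estimator is constant (Siththaranjan et al., 2024, Theorem 3.1) and gains nothing. However, DPL does not obtain its advantage by recovering the true utility distributions. These are all uniform on $\{0,1,2\}$, and a model that output them would also gain nothing. Here the distributions that DPL aims to estimate do not maximize its likelihood.

## 5 Conclusion

Replacing a scalar reward by a distribution adds real expressive power, but drawing utilities independently sets a ceiling on it. In the worst case, the advantage over a coin flip in uniform error is of order $\log\log n/\log n$, and the likelihood gain is about the $3/2$ power of what is available. Improving these guarantees requires modeling the dependence between the responses being compared, through a sufficiently rich shared latent variable or a predictor that reads both.

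Our constructions are worst cases, and they do not contradict the empirical benefits reported for risk-averse DPL. Two quantitative gaps remain: the intermediate range of $\varepsilon$ in Theorem 3.4, and the square-root logarithm in Theorem 4.2.

# Appendix

## A Proofs and Auxiliary Results

### A.1 Proof that matching quantiles limit confidence

Call a model *smooth* if all of its distribution functions are continuous and strictly increasing on $\mathbb R$. Adding independent $\mathcal N(0,s^2)$ noise to every utility makes any model smooth. As $s\to0$, its predictions converge to the original ones by dominated convergence, including the value $1/2$ at ties. There are finitely many pairs, so it suffices to prove Theorem 3.1 for smooth models.

**Lemma A.1.** *Let $\mathcal X$ be a metric space, and let $\varphi_a:\mathcal X\to[0,1]$, for $a\in\mathcal A$, be continuous functions that sum to one. Write $S(x)=\{a:\varphi_a(x)>0\}$. For every smooth $H$-head model and every $k\ge1$, there is a continuous $f:\mathcal X\to\mathbb R^{Hk}$ with the following property. If $f(x)=f(x')$, then some $a\in S(x)$ and $b\in S(x')$ satisfy $q(a,b)\le\frac12+\frac1{2k+2}$.*

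*Proof.* For each head $h$, form the mixture $\mu_{h,x}=\sum_a\varphi_a(x)\hat{\mathcal D}_h(a)$. Its distribution function is continuous and strictly increasing, and depends continuously on $x$. Hence its quantiles depend continuously on $x$. Let $f(x)$ list the quantiles at levels $\frac1{k+1},\dots,\frac k{k+1}$ for every head.

Suppose $f(x)=f(x')$, and fix $h$. The common quantiles divide $\mathbb R$ into $k+1$ intervals, each of mass $\frac1{k+1}$ under both $\mu_{h,x}$ and $\mu_{h,x'}$. Take independent draws from these two distributions. The first lies in a lower interval than the second with probability $\frac k{2k+2}$. Therefore
$$\sum_{a,b}\varphi_a(x)\varphi_b(x')\,q_h(a,b)\le1-\frac k{2k+2}=\frac12+\frac1{2k+2}.$$
Averaging over heads gives the same bound for $q$. The left side is then a weighted average of $q$ over $S(x)\times S(x')$, so some pair satisfies the bound. ∎

Theorem 3.1 now reduces to the following task. We must construct a population and functions $\varphi_a$ such that, for every continuous $f:\mathcal X\to\mathbb R^m$, there are $x,x'$ with
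$$f(x)=f(x')\qquad\text{and}\qquad p(a,b)\ge1-\varepsilon\ \text{ for all }a\in S(x),\ b\in S(x').\tag{2}$$

### A.2 Proof of Theorem 3.1(i)

Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\mathbb B^d$ for the closed Euclidean unit ball.

**Gaussian waist inequality** (Gromov, 2003; Klartag, 2017, Theorem 1.1). *If $1\le m\le d$ and $F:\mathbb R^d\to\mathbb R^m$ is continuous, then some fiber $Y=F^{-1}(y)$ satisfies $\gamma_d(Y+t\mathbb B^d)\ge\gamma_m(t\mathbb B^m)$ for every $t>0$.*

**The population.** Set
$$d=2m,\qquad R=\lceil2m/\varepsilon\rceil,\qquad N=\lfloor81m^{5/2}/\varepsilon^2\rfloor+1,\qquad\mathcal A=\{0,\dots,N\}^d.$$
Then $R+1\le3m/\varepsilon$ and $N+1\le82m^{5/2}/\varepsilon^2\le(5m/\varepsilon)^3$. In particular, $|\mathcal A|\le(5m/\varepsilon)^{6m}$.

Let $z$ be uniform on $\{0,\dots,R-1\}$, and define
$$u(a,z)=\sum_{i=1}^d(N+1)^{d-i}\Big\lfloor\frac{a_i+z}R\Big\rfloor.$$
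Each grade $\lfloor(a_i+z)/R\rfloor$ lies in $\{0,\dots,N\}$, so this utility compares grade vectors lexicographically.

Two consecutive integers receive different grades for exactly one value of $z$. Integers at distance at least $R$ always receive different grades. A union bound over the coordinates before $i$ gives
$$|a_j-b_j|\le1\ \text{ for all }j<i,\quad a_i-b_i\ge R\qquad\Longrightarrow\qquad p(a,b)\ge1-\frac{d-1}R\ge1-\varepsilon.\tag{3}$$

On $\mathcal X=(0,N)^d$, use the multilinear interpolation weights
$$\varphi_a(x)=\prod_{i=1}^d\max\{0,\,1-|x_i-a_i|\}.$$
They sum to one, and $S(x)\subseteq\lfloor x\rfloor+\{0,1\}^d$, with floors taken coordinatewise.

**Some fiber meets many cells.** Let $f:\mathcal X\to\mathbb R^m$ be continuous. Define $T:\mathbb R^d\to\mathcal X$ by $T(y)_i=N\Phi(y_i)$, where $\Phi$ is the standard normal distribution function. This map is $N/\sqrt{2\pi}$-Lipschitz and sends $\gamma_d$ to the uniform distribution on $\mathcal X$. Let $Y$ be the fiber of $f\circ T$ given by the waist inequality, and put
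$$\mathcal C=\{\lfloor T(y)\rfloor:y\in Y\},\qquad t=\sqrt{2\pi}/N.$$

Every point of $T(Y+t\mathbb B^d)$ is within distance one of $T(Y)$. Its floor therefore belongs to $\mathcal C+\{-1,0,1\}^d$, which gives
$$\gamma_d(Y+t\mathbb B^d)\le\frac{3^d|\mathcal C|}{N^d}.$$
On the other hand, $t\mathbb B^m$ contains a cube of side $2t/\sqrt m$, so
$$\gamma_m(t\mathbb B^m)\ge\Big(\frac{2t}{\sqrt{2\pi m}}\Big)^me^{-t^2/2}=\Big(\frac2{N\sqrt m}\Big)^me^{-\pi/N^2}\ge(N\sqrt m)^{-m}.$$
Combining the two bounds and using $d=2m$, we obtain
$$|\mathcal C|\ge\Big(\frac N{9\sqrt m}\Big)^m>\Big(\frac{3m}\varepsilon\Big)^{2m}\ge(R+1)^d.\tag{4}$$

**Many cells force a near-unanimous pair.** We claim that there are $v,v'\in\mathcal C$ and an index $i$ with $v_j=v'_j$ for all $j<i$ and $v_i-v'_i\ge R+1$. Otherwise, once the first $i-1$ coordinates of an element of $\mathcal C$ are fixed, its $i$th coordinate has at most $R+1$ possible values. This would give $|\mathcal C|\le(R+1)^d$, contradicting (4).

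Choose $x,x'\in T(Y)$ with $\lfloor x\rfloor=v$ and $\lfloor x'\rfloor=v'$. Then $f(x)=f(x')$. Every $a\in v+\{0,1\}^d$ and $b\in v'+\{0,1\}^d$ satisfy the hypothesis of (3). This proves (2), and Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.1(ii)

**Dold's theorem** (Dold, 1983). *If a nontrivial finite group acts freely on spheres $\mathbb S^i$ and $\mathbb S^j$, and there is a continuous equivariant map $\mathbb S^i\to\mathbb S^j$, then $i\le j$.*

**The population.** By Bertrand's postulate, there is a prime $r$ with $5/\varepsilon\le r\le10/\varepsilon$. Put
$$\theta=2\pi/r,\qquad\omega=e^{\mathrm i\theta},\qquad d=rm,\qquad\eta=r^{-2}.$$
Let $\mathcal X$ be the unit sphere of $\mathbb C^d$, and let $\mathcal A\subset\mathcal X$ be a maximal set with pairwise distances at least $\eta$. Comparing volumes of balls in $\mathbb R^{2d}$ gives
$$|\mathcal A|\le(3/\eta)^{2d}\le(300/\varepsilon^2)^{20m/\varepsilon}\le(18/\varepsilon)^{40m/\varepsilon}.$$
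Take $\varphi_a(x)$ proportional to $\max\{0,\eta-\|x-a\|\}$. By maximality, the normalizing sum is positive.

Let $z$ have independent standard complex Gaussian coordinates, with $\mathbb E|z_j|^2=1$. Write $z\cdot a=\sum_jz_ja_j$, and define
$$u(a,z)=\arg(z\cdot a)\in[0,2\pi).$$

**A small rotation is almost always preferred.** Fix $x\in\mathcal X$, $a\in S(\omega x)$ and $b\in S(x)$. Put $W=z\cdot x$. Then $|W|^2$ is exponential with mean one, and $\arg W$ is uniform. Consider four events:

- $|W|^2<1/r$, which has probability at most $1/r$;
- $|z\cdot(b-x)|^2>r^{-3}$, which has probability at most $\eta^2r^3=1/r$ by Markov's inequality;
- $|z\cdot(a-\omega x)|^2>r^{-3}$, which likewise has probability at most $1/r$;
- $\arg W\notin(\theta/2,\,2\pi-3\theta/2)$, which has probability $2/r$.

Suppose none of them occurs. Then $z\cdot b=W(1+\rho)$ and $z\cdot a=\omega W(1+\rho')$ with $|\rho|,|\rho'|\le1/r$. Each of the factors $1+\rho$ and $1+\rho'$ changes the argument by at most $\arcsin(1/r)\le\theta/4$. Since the last event does not occur, neither argument wraps around. Thus
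$$u(a,z)\ge\arg W+\tfrac34\theta>\arg W+\tfrac14\theta\ge u(b,z).$$
It follows that $p(a,b)\ge1-5/r\ge1-\varepsilon$.

**Some rotation leaves $f$ unchanged.** Let $f:\mathcal X\to\mathbb R^m$ be continuous. The map
$$F(x)=\big(f(\omega^jx)-f(\omega^{j+1}x)\big)_{j\in\mathbb Z_r}$$
takes values in the space $V$ of $r$-tuples of vectors in $\mathbb R^m$ with sum zero. It sends multiplication by $\omega$ to a cyclic shift. The group $\mathbb Z_r$ acts freely on $\mathcal X$. It also acts freely on the unit sphere of $V$: since $r$ is prime, a tuple fixed by a nontrivial shift is constant, and hence zero.

If $F$ never vanished, $F/\|F\|$ would be an equivariant map from $\mathbb S^{2rm-1}$ to $\mathbb S^{(r-1)m-1}$, contradicting Dold's theorem. Hence $f(\omega x)=f(x)$ for some $x$. The pair $(\omega x,x)$ satisfies (2), and Lemma A.1 completes the proof. ∎

### A.4 Proof of Proposition 3.2

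Index the contexts as $z_{h,j}$, with $1\le h\le H$ and $0\le j<k$. Let $s_{h,j}(a)\in\{0,\dots,n-1\}$ be the number of alternatives with strictly lower utility than $a$ in context $z_{h,j}$. These scores preserve both strict preferences and ties. Let $\hat{\mathcal D}_h(a)$ be uniform on the $k$ values $jn+s_{h,j}(a)$.

Two independent draws use different indices $j$ with probability $1-1/k$. In that case the larger index wins, so each draw is equally likely to win. Each common index occurs with probability $1/k^2$. Therefore
$$q_h(a,b)=\frac12\Big(1-\frac1k\Big)+\frac1{k^2}\sum_{j=0}^{k-1}O\big(u(a,z_{h,j}),u(b,z_{h,j})\big).$$
Averaging the heads with equal weights gives the result. ∎

### A.5 Proofs of Theorems 3.3 and 3.4

**Lemma A.2.** *There is a constant $c_0>0$ with the following property. Suppose $0<\varepsilon\le1/4$ and $c_0Hk\log(1/\varepsilon)\ge2\log n$. Then every population with at most $n$ alternatives has an $H$-head categorical model such that $|q(a,b)-\frac12|\le\frac1{2k}$ for all pairs, and $q(a,b)\ge\frac12+\frac1{6k}$ whenever $p(a,b)\ge1-\varepsilon$.*

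*Proof.* Write $\mathrm{KL}$ for the divergence between Bernoulli distributions, and set
$$c_0=\inf_{0<\varepsilon\le1/4}\frac{\mathrm{KL}(1/3\,\|\,\varepsilon)}{\log(1/\varepsilon)}.$$
The ratio is continuous and positive, and it tends to $1/3$ as $\varepsilon\to0$. Hence $c_0>0$.

Sample $Hk$ contexts independently, and let $\bar p$ be their comparison probabilities. If $p(a,b)\ge1-\varepsilon$, then $1-\bar p(a,b)$ is an average of independent $[0,1]$-valued variables with mean at most $\varepsilon$. The relative entropy form of Hoeffding's inequality (Hoeffding, 1963, Theorem 1) gives
$$\mathbb P\big(\bar p(a,b)\le2/3\big)\le e^{-Hk\,\mathrm{KL}(1/3\|\varepsilon)}\le n^{-2}.$$
There are fewer than $n^2$ such pairs, so some sample has $\bar p>2/3$ on all of them. Apply Proposition 3.2 to that sample. ∎

*Proof of Theorem 3.4.* For the lower bound, apply Lemma A.2 with $k=\lceil2\log n/(c_0H\log(1/\varepsilon))\rceil$. This gives $\delta_H\ge1/(6k)$, which is of the stated order.

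For the upper bound, let $\Lambda$ be either
$$\Lambda_1=6\log\frac{5\log n}\varepsilon\qquad\text{or}\qquad\Lambda_2=\frac{40}\varepsilon\log\frac{18}\varepsilon,$$
and set $k=\lfloor\log n/(H\Lambda)\rfloor$. If $k\ge1$, then $m=Hk\le\log n$. The corresponding population in Theorem 3.1 therefore has at most $e^{m\Lambda}\le n$ alternatives, and
$$\delta_H(n,\varepsilon)\le\frac1{2k+2}\le\frac{H\Lambda}{2\log n}.\tag{5}$$
If $k=0$, then (5) holds because $\delta_H\le1/2$. Finally, $\Lambda_1\le C(\log(1/\varepsilon)+\log\log n)$ and $\Lambda_2\le C\varepsilon^{-1}\log(1/\varepsilon)$. ∎

*Proof of Theorem 3.3.* Take $H=1$, $\varepsilon=1/\log n$ and $\Lambda=\Lambda_1$ in the preceding proof. For large $n$ we have $k\ge1$. On the resulting population, every DPL model has a pair with
$$p(a,b)-q(a,b)\ge\frac12-\frac{1+3\log(5\log^2n)}{\log n}.$$
This proves the lower bound on $\Delta(n)$.

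For the upper bound, set $k=\lceil4\log n/(c_0\log\log n)\rceil$ and $\varepsilon=1/k$. For large $n$ we have $k\ge4$ and $\log k\ge\frac12\log\log n$, so Lemma A.2 applies with $H=1$. Consider any pair.

- If $p\ge1-\varepsilon$, then both $p$ and $q$ lie in $[\frac12+\frac1{6k},1]$, so $|p-q|\le\frac12-\frac1{6k}$.
- If $p\le\varepsilon$, the same bound follows by reversing the pair.
- Otherwise, $|p-q|\le|p-\frac12|+|q-\frac12|\le\frac12-\frac1k+\frac1{2k}$.

Thus $\Delta(n)\le\frac12-\frac1{6k}$. ∎

### A.6 Proof of Theorem 4.1

Write $M=2p-1$ and $Q=2q-1$. Inner products and norms of functions of $(a,b)$ refer to the uniform distribution on $\mathcal A^2$. Put $g=\|M\|^2$. We have $G(q)=\mathbb E\,\psi(M,Q)$, where for $|Q|<1$,
$$\psi(M,Q)=\frac{1+M}2\log(1+Q)+\frac{1-M}2\log(1-Q)=MQ+\sum_{j\ge1}\Big(\frac{MQ^{2j+1}}{2j+1}-\frac{Q^{2j}}{2j}\Big).$$
Every term of the sum is nonpositive, and the first is at most $-Q^2/6$. Taking limits at $|Q|=1$, we obtain for every predictor
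$$G(q)\le\langle M,Q\rangle-\tfrac16\|Q\|^2.\tag{6}$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have
$$G(q)\ge\langle M,Q\rangle-\|Q\|^2\qquad\text{if }|Q|\le1/2\text{ everywhere}.\tag{7}$$
Finally, $\psi(M,M)=\sum_{j\ge1}M^{2j}/(2j(2j-1))$ lies between $M^2/2$ and $M^2$. Hence
$$g/2\le G^\star\le g.\tag{8}$$

If $g=0$, a constant model proves the theorem. Otherwise, let $k=\max\{2,\lceil2/\sqrt{gH}\rceil\}$ and sample $Hk$ contexts independently. Their empirical margins $\bar M=2\bar p-1$ satisfy
$$\mathbb E\bar M=M,\qquad\mathbb E\|\bar M\|^2\le g+\frac1{Hk}.$$
Proposition 3.2 gives a model with $Q=\bar M/k$, so $|Q|\le1/2$. By (7),
$$\mathbb E\,G(q)\ge\frac gk-\frac g{k^2}-\frac1{Hk^3}\ge\frac g{4k},$$
where we used $k\ge2$ and $Hk^2\ge4/g$. Some sample attains at least this value. Since $k\le3\max\{1,1/\sqrt{gH}\}$ and $g\ge G^\star$, the theorem follows. ∎

### A.7 Proof of Theorem 4.2

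**The population's margins.** Define $v_a\in\mathbb R^{2d}$ by concatenating the vectors
$$\sqrt2\,\big(\cos(2\pi a_i/3),\ \sin(2\pi a_i/3)\big),\qquad i=1,\dots,d.$$
For uniform $a$, these blocks are independent, have mean zero, and have length $\sqrt2$. The $2d$ coordinates of $v_a$ are orthonormal functions of $a$.

Conditional on objective $i$, the margin of $a$ over $b$ is $0$, $1/3$ or $-1/3$ according as $a_i-b_i$ is $0$, $1$ or $-1$ modulo $3$. Therefore
$$M(a,b)=\sigma\sum_{i=1}^d2\sin\frac{2\pi(a_i-b_i)}3=\sigma\,v_a^\top Jv_b,\qquad\sigma=\frac1{3\sqrt3\,d},$$
where $J$ is block diagonal with blocks $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Thus $g=2d\sigma^2=2/(27d)$, and (8) gives the bounds on $G^\star$.

For a model with margins $Q$, define the matrix
$$B=\mathbb E_{a,b}\big[Q(a,b)\,v_av_b^\top\big].$$
Write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_F$ for the Frobenius norm. Orthogonality of $J$ and Bessel's inequality give, respectively,
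$$\langle M,Q\rangle\le\sigma\|B\|_*,\qquad\|B\|_F\le\|Q\|.\tag{9}$$
We will bound the right side of (6). It is continuous in $Q$, so we may assume that the model is smooth.

**Independence makes $B$ close to low rank.** We claim that, for one head and every integer $\ell\ge1$,
$$B=B'+B'',\qquad\operatorname{rank}B'\le2^\ell,\qquad\|B''\|_*\le3(\ell+2)2^{-\ell}.\tag{10}$$

Draw $a$ uniformly and then $X\sim\hat{\mathcal D}(a)$. Let $F$ be the unconditional distribution function of $X$. By smoothness, $F$ is strictly increasing and $U=F(X)$ is uniform on $(0,1)$. For an interval $I\subseteq[0,1)$ of length $\alpha\in(0,1)$, put
$$y_I=\mathbb E\big[v_a\mathbf 1\{U\in I\}\big].$$

We bound $y_I$ by the usual argument for the level-1 inequality (see O'Donnell, 2014). For every unit vector $e$ and every $\lambda>0$, Hoeffding's lemma applied to the independent blocks gives $\mathbb E\exp(\lambda\,e^\top v_a)\le\exp(\lambda^2)$. Jensen's inequality, conditional on $U\in I$, then gives
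$$\exp\big(\lambda\,e^\top y_I/\alpha\big)\le\exp(\lambda^2)/\alpha.$$
Taking $\lambda=\sqrt{\log(1/\alpha)}$ and maximizing over $e$ yields
$$\|y_I\|^2\le4\alpha^2\log(1/\alpha).\tag{11}$$

Let $(b,U')$ be an independent copy of $(a,U)$. Because DPL draws utilities independently,
$$B=\mathbb E\big[\operatorname{sign}(U-U')\,v_av_b^\top\big].$$
Almost surely, exactly one dyadic interval $I$ has $U$ and $U'$ in opposite halves. Write $I^-$ and $I^+$ for its lower and upper halves. Summing over these disjoint events gives
$$B=\sum_{I\text{ dyadic}}\big(y_{I^+}y_{I^-}^\top-y_{I^-}y_{I^+}^\top\big).$$

Let $B'$ collect the terms with $|I|>2^{-\ell}$. Every vector in these terms lies in the span of the $2^\ell$ vectors attached to dyadic intervals of length $2^{-\ell}$. Hence $\operatorname{rank}B'\le2^\ell$.

Let $B''$ collect the remaining terms. There are $2^j$ dyadic intervals of length $2^{-j}$. By (11), each contributes nuclear norm at most $8\cdot4^{-(j+1)}(j+1)\log2$. Therefore
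$$\|B''\|_*\le2\log2\sum_{j\ge\ell}(j+1)2^{-j}=4\log2\,(\ell+2)2^{-\ell},$$
which proves (10).

**Bounding the gain.** Take the weighted average of (10) over the $H$ heads. The rank bound becomes $K=H2^\ell$, and the nuclear norm bound is unchanged. The largest $K$ singular values of $B$ sum to at most $\sqrt K\|B\|_F$. By Weyl's inequality, the $(K+j)$th singular value of $B$ is at most the $j$th singular value of $B''$. Together with (9), this gives
$$\langle M,Q\rangle\le\sigma\sqrt K\,\|Q\|+3\sigma(\ell+2)2^{-\ell}.$$
Substituting into (6) and maximizing over $\|Q\|$, we obtain
$$G(q)\le\tfrac32\sigma^2H2^\ell+3\sigma(\ell+2)2^{-\ell}.$$

Put $\tau=d/H\ge2$, and choose $\ell$ with $\sqrt{\tau\log\tau}\le2^\ell<2\sqrt{\tau\log\tau}$. Then $\ell\ge1$ and $\ell+2\le C\log\tau$. Since $\sigma\le1/d$, both terms are at most a constant times $d^{-1}\sqrt{(\log\tau)/\tau}$. The theorem follows from $G^\star\ge1/(27d)$. ∎
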